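\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.1cm,top=2.5cm,right=3.1cm,bottom=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\T}{\boldsymbol{\Theta}}
\newcommand{\That}{\widehat{\boldsymbol{\Theta}}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\s}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Gc}{\mathcal{G}^{(\lambda)}}
\newcommand{\Gs}{\mathrm{G}^{(\lambda)}}
\newcommand{\Gh}{\mathrm{H}^{(\lambda)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\mini}{minimize}

\title{Exact Covariance Thresholding for the Graphical Lasso\\
from a \emph{Single} Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazumder and Hastie showed that the graphical lasso solution with penalty
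$\lambda$ has the same connected components as the sample covariance matrix
thresholded at $\lambda$. Existing proofs build a block diagonal candidate and
compare it with the solution, through strict convexity or Fischer's determinant
inequality. We show that this step can be dropped. Both directions of the
theorem can be read from one off-diagonal block of the identity
$\T\T^{-1}=\mathbf{I}$, once the first-order conditions are substituted into
it. The same few lines give a stronger conclusion: the two graphs have a
\emph{common spanning forest}, along which the estimated precisions and the
sample covariances have opposite signs.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\s$ be the sample covariance matrix of $n$ observations on $p$ jointly
Gaussian variables or, more generally, any $p\times p$ positive semidefinite
matrix. For $\lambda>0$, the \emph{graphical lasso} \citep{YL07,BGA08,FHT08}
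produces a sparse estimate of the inverse covariance matrix by solving
\begin{equation}\label{eq:gl}
\mini_{\T\succ\zero}\;\; f(\T):=-\log\det\T+\tr(\s\T)
+\lambda\sum_{i,j}|\T_{ij}|.
\end{equation}
Allowing $\T\succeq\zero$ changes nothing, as $f=+\infty$ at singular matrices.
We write $\That$ for a minimizer.\footnote{One exists: if $\T$ has eigenvalues
$\theta_k$, then $f(\T)\ge\sum_k(\lambda\theta_k-\log\theta_k)$, so the
sublevel sets of $f$ are compact. It is also unique, but we do not need this.}

The main theorem of \citet{MH12a}, found independently by \citet{WFS11}, says
that the diagonal blocks of $\That$ can be found by thresholding $\s$ at
$\lambda$. This note gives a simpler proof. It works with $\That$ and its
inverse alone, and its only prerequisites are the derivative of $\log\det$ and
the square root of a positive definite matrix.

\subsection{Notations and preliminaries}\label{sec:notation}
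The submatrix of $\mathbf{Z}$ with rows in $A$ and columns in $B$ is
$\mathbf{Z}_{AB}$. A prime denotes the transpose, and
$\|\mathbf{Z}\|_F^2=\tr(\mathbf{Z}'\mathbf{Z})$ is the sum of the squared
entries.

All graphs are undirected, with vertex set $\mathcal{V}=\{1,\ldots,p\}$. The
\emph{vertex-partition} of a graph is the partition of $\mathcal{V}$ into its
connected components. A \emph{cut} $(A,B)$ is a partition of $\mathcal{V}$ into
two nonempty sets, and a graph \emph{crosses} the cut if it has an edge from
$A$ to $B$. A cut is uncrossed precisely when $A$ is a union of components.
Hence \emph{two graphs that cross the same cuts have the same
vertex-partition}.

Section~\ref{sec:method} states the results and reviews earlier work.
Section~\ref{sec:complexity} compares the proofs, Section~\ref{sec:example}
works through an example, and Section~\ref{sec:con} concludes. The complete
proofs are in Appendix~\ref{sec:proofs}.

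\section{Methodology: Exact Thresholding, One Cut at a Time}\label{sec:method}
The \emph{estimated concentration graph} $\Gc$ and the \emph{thresholded sample
covariance graph} $\Gs$ are defined, for $i\ne j$, by
\[
\{i,j\}\in\Gc \iff \That_{ij}\neq0,
\qquad\qquad
\{i,j\}\in\Gs \iff |\s_{ij}|>\lambda .
\]

\begin{thm}[\citealp{MH12a}, Theorem 1]\label{thm:main}
For every $\lambda>0$, the graphs $\Gc$ and $\Gs$ have the same
vertex-partition. In other words, they have equally many components, and the
vertex sets of these components agree up to relabeling.
\end{thm}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

The idea is that the first-order conditions across any cut $(A,B)$ take the
form
\[
\s_{AB}+\lambda\Gam_{AB}=-\mathbf{P}\,\That_{AB}\,\mathbf{Q},
\qquad \mathbf{P},\mathbf{Q}\succ\zero,
\]
where $\Gam$ holds the signs of $\That$, with values in $[-1,1]$ at its zeros.
This has the shape of the normal equation of an ordinary lasso, with
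coefficients $\That_{AB}$. As for the lasso, the coefficients all vanish
exactly when no entry of $\s_{AB}$ exceeds $\lambda$ in absolute value.

\begin{rem}
The proof never perturbs the diagonal of $\That$. It applies unchanged, whenever
a minimizer exists, if the diagonal is unpenalized or if $\lambda$ is replaced
by symmetric weights $\lambda_{ij}\ge0$.
\end{rem}

\begin{rem}
Raising $\lambda$ only removes edges from $\Gs$, so by Theorem~\ref{thm:main}
it refines the vertex-partition of $\Gc$. This is the nesting property of
\citet[Theorem~2]{MH12a}.
\end{rem}

Two graphs can have the same vertex-partition and no edge in common. The proof
of Theorem~\ref{thm:main} shows that here the common edges already connect each
component.

\begin{thm}\label{thm:forest}
Let $\Gh$ consist of the edges $\{i,j\}$ that lie in both $\Gc$ and $\Gs$ and
satisfy $\s_{ij}\That_{ij}<0$. Then $\Gh$ has the same vertex-partition as
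$\Gc$ and $\Gs$. In particular, each component has a spanning tree common to
$\Gc$ and $\Gs$, on whose edges $\That$ and $\s$ have opposite signs.
\end{thm}
\begin{proof}
See Appendix~\ref{proof:forest}.
\end{proof}

\subsection{Related Work}\label{sec:related}
One half of Theorem~\ref{thm:main} is easy. If $\That$ is block diagonal then so
is its inverse, and the first-order conditions give $|\s_{ij}|\le\lambda$
between blocks. Our argument for this half is in substance that of
\citet{MH12a}. The work lies in the other half, that small covariances between
blocks force $\That$ to be block diagonal. The proofs we know are of two kinds.

\emph{Construction.} \citet{MH12a} and \citet{WFS11} solve a graphical lasso on
each block and check that the assembled matrix satisfies the
Karush--Kuhn--Tucker conditions of \eqref{eq:gl}. Convexity makes this matrix a
minimizer, and uniqueness identifies it with $\That$.

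\emph{Deletion.} One can instead set the entries of $\That$ between blocks to
zero, and show that $f$ does not increase by Fischer's inequality
$\det\T\le\det\T_{AA}\det\T_{BB}$. Uniqueness, or the case of equality in
Fischer's inequality, then finishes the proof. This argument is used for more
general penalties by \citet[Appendix~D]{MLFWL14} and by \citet{RR23}, and it is
the shortest earlier proof we know. It can also be run on the dual problem of
\citet{BGA08}, at the cost of establishing duality. \citet{Vu18} extends this
half of the theorem to many other estimators, using convexity and invariance
under sign changes in place of properties of the determinant.

Both ingredients of our proof have precedents. When $B$ is a single vertex,
equation \eqref{eq:cut} below is the column equation from which \citet{MH12b}
derive their primal algorithms. \citet[Section~2.1]{MH12a} note that the column
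update of \citet{FHT08} explains the rule for \emph{isolated} nodes. Our
observation is that the column can be replaced by an arbitrary cut, and that
this proves the whole theorem. The sign in \eqref{eq:neg} reflects a classical
fact: corresponding off-diagonal blocks of a positive definite matrix and its
inverse have a nonpositive inner product. Relations of this kind go back to
\citet{F57,F64}. We verify the strict form directly, in one line.

\citet{FS19} give conditions under which $\Gc$ and $\Gs$ have identical edges,
with opposite signs. Theorem~\ref{thm:forest} concludes less but needs no
conditions. We have not seen it stated elsewhere.

\section{Complexity of the Argument}\label{sec:complexity}
The earlier proofs are not long, so the useful comparison is of what each one
relies on. Table~\ref{tab:compare} records this for the full two-sided theorem.

\begin{table}[ht]
\centering
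\begin{tabular}{lccc}\hline
\textbf{Ingredient} & \textbf{Construction} & \textbf{Deletion}
& \textbf{This note}\\ \hline\hline
Necessity of first-order conditions   & yes & yes & yes\\
Sufficiency of first-order conditions & yes & no  & no\\
A second candidate solution           & yes & yes & no\\
Fischer's inequality                  & no  & yes & no\\
Uniqueness, or Fischer's equality case & yes & yes & no\\ \hline
\end{tabular}
\caption{What each proof of Theorem~\ref{thm:main} uses.}\label{tab:compare}
\end{table}

All three proofs share the first row. The earlier two then call on a global
inequality for $\log\det$, either strict concavity or Fischer's inequality. We
replace the last four rows by the single display \eqref{eq:neg}, which
recognizes a trace as a sum of squares. The matrix square root used there is no
extra cost: the standard proof that $\log\det$ is concave starts from such a
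square root, and then goes on to eigenvalues and second derivatives
\citep[Section~3.1.5]{BV04}.

\section{Numerical example}\label{sec:example}
The following illustration can be checked by hand. Take $\lambda=1$ and
\[
\s=\begin{pmatrix}19&11&-1\\11&19&11\\-1&11&19\end{pmatrix},\quad
\That=\frac1{40}\begin{pmatrix}3&-2&1\\-2&4&-2\\1&-2&3\end{pmatrix},\quad
\That^{-1}=\begin{pmatrix}20&10&0\\10&20&10\\0&10&20\end{pmatrix}.
\]
Since $\That^{-1}=\s+\sign(\That)$, the matrix $\That$ solves the convex problem
\eqref{eq:gl}. Here $\Gc$ is a triangle, while $\Gs$ and $\Gh$ are both the path
$1$--$2$--$3$. For the cut $(\{1,2\},\{3\})$, the sum in \eqref{eq:neg} has the
term $0$ from the pair $\{1,3\}$ and the term $-1/2$ from the pair $\{2,3\}$.
The negative term picks out the edge that the two graphs share.

\section{Conclusions}\label{sec:con}
Exact covariance thresholding follows from the first-order conditions at the
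solution and from one block of the equation defining its inverse. No comparison
with another matrix is needed. The argument also explains why the components
agree: whenever either graph crosses a cut, the two cross it along a common
edge.

\appendix
\section{Proofs}\label{sec:proofs}
Throughout, we abbreviate $\T=\That$ and $\W=\T^{-1}$. Both matrices are
positive definite, and hence so are their principal submatrices.

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
\begin{proof}
We first derive the usual first-order conditions. Fix $i\neq j$ and add a small
number $t$ to $\T_{ij}$ and $\T_{ji}$. The matrix stays positive definite and,
as the gradient of $\log\det$ at $\T$ is $\W$, the objective changes by
\[
2t\,(\s_{ij}-\W_{ij})+2\lambda\big(|\T_{ij}+t|-|\T_{ij}|\big)+O(t^2).
\]
This is nonnegative for both signs of $t$, so
\begin{equation}\label{eq:foc}
\W_{ij}=\s_{ij}+\lambda\Gam_{ij},\qquad\text{where }|\Gam_{ij}|\le1
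\text{ and }\Gam_{ij}\T_{ij}=|\T_{ij}|.
\end{equation}

Now let $(A,B)$ be any cut. The $(A,B)$ block of $\T\W=\mathbf{I}$ reads
$\T_{AA}\W_{AB}+\T_{AB}\W_{BB}=\zero$. By \eqref{eq:foc}, this says
\begin{equation}\label{eq:cut}
\boxed{\;\s_{AB}+\lambda\Gam_{AB}=-\T_{AA}^{-1}\,\T_{AB}\,\W_{BB}\;}
\end{equation}
where $\T_{AA}^{-1}$ is the inverse of the block $\T_{AA}$.

If $\T_{AB}=\zero$, then $\s_{AB}=-\lambda\Gam_{AB}$, so $|\s_{ij}|\le\lambda$
for all $i\in A$, $j\in B$.

If $\T_{AB}\ne\zero$, multiply \eqref{eq:cut} entrywise by $\T_{AB}$ and sum:
\begin{equation}\label{eq:neg}
\begin{split}
\sum_{i\in A,\,j\in B}\big(\s_{ij}\T_{ij}+\lambda|\T_{ij}|\big)
&=-\tr\big(\T_{AB}'\,\T_{AA}^{-1}\,\T_{AB}\,\W_{BB}\big)\\
&=-\big\|\T_{AA}^{-1/2}\,\T_{AB}\,\W_{BB}^{1/2}\big\|_F^2\;<\;0.
\end{split}
\end{equation}
The inequality is strict because the two square roots are invertible. So some
term on the left is negative, and for that term $|\s_{ij}|>\lambda$.

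Thus $\Gc$ and $\Gs$ cross the same cuts, and therefore have the same
vertex-partition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:forest}}\label{proof:forest}
\begin{proof}
A negative term in \eqref{eq:neg} has $\T_{ij}\ne0$, $|\s_{ij}|>\lambda$ and
$\s_{ij}\T_{ij}<0$, so it comes from an edge of $\Gh$. Hence $\Gh$ crosses every
cut that $\Gc$ crosses. Being a subgraph of $\Gc$, it crosses no others. The two
therefore have the same vertex-partition, which by Theorem~\ref{thm:main} is
also that of $\Gs$. For the last assertion, take a spanning tree of each
component of $\Gh$.
\end{proof}

\end{document}
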